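\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\e}{\varepsilon}
\newcommand{\val}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\gap}{gap}

\title[Trade-off invariance in zero-sum games]{Trade-off invariance in zero-sum games and a quasi-polynomial lower bound for its exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti says that, for all but countably many $\alpha$ with finite infimum, $G$ has the same limit along all minimizing sequences of $F+\alpha G$. If $|G|\leq1$, their argument leaves at most $2/\delta$ parameters at which two limits differ by $\delta$. We study how much of this survives when minimization is replaced by a zero-sum game.
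Our main result concerns $d\times d$ matrix games with $|G_{ij}|\leq 1$. For each fixed $\delta\in(0,2)$, the largest number of parameters at which $G$ varies by at least $\delta$ over the saddle points is $\exp((\log d)^{2-o(1)})$. In our examples these parameters are sharp peaks of the value function.
For infinite games, we show that the Principle holds along saddle sequences for every $F$ if $G$ is bounded and precompact in the sense of Wald. For bounded regularizers that satisfy the double limit condition, or that are bilinear on unit balls, precompactness is also necessary.
\end{abstract}

\maketitle

\section{Introduction}

Many regularized problems are zero-sum games, with a payoff
\begin{equation*}
H_\alpha(x,y)\coloneqq F(x,y)+\alpha G(x,y),
\end{equation*}
where $\alpha\in[0,+\infty)$, the sets $X,Y$ are non-empty, and $F,G\colon X\times Y\to\R$. The payoff is minimized over $x$ and maximized over $y$. When $Y$ is a single point, the Trade-off Invariance Principle \cite[Theorems~1.1 and~1.2]{FKS} applies: apart from countably many $\alpha$, if the infimum is finite, then all minimizers, and even all minimizing sequences, agree on the value of $G$. No structure is needed. Moreover, the value of $G$ is monotone in $\alpha$, so large disagreements are very rare, whatever the size of the problem. In this paper we show that a second player destroys both features. Our main result measures the loss for matrix games.

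To fix the terminology, we introduce the duality gap
\begin{equation*}
\gap_\alpha(x,y)\coloneqq \sup_{y'\in Y}H_\alpha(x,y')-\inf_{x'\in X}H_\alpha(x',y)\in[0,+\infty].
\end{equation*}
A pair with zero gap is a \emph{saddle point}, and a sequence of pairs whose gaps tend to zero is a \emph{saddle sequence}. If a saddle sequence exists, the game has a finite value $\val(\alpha)\coloneqq\inf_X\sup_Y H_\alpha=\sup_Y\inf_X H_\alpha$. For saddle points, a mild assumption on one player is enough.

\begin{theorem}[Invariance for saddle points]\label{thm:points}
Let $X$ be a topological space with a countable base, and let $G(\cdot,y)$ be continuous for every $y\in Y$. Then, for every $F$ and for all but countably many $\alpha$, the function $G$ is constant on the set of saddle points of $H_\alpha$.
\end{theorem}

\begin{remark}\label{rem:spectrum}
The countable base cannot be dropped, and the theorem does not extend to saddle sequences. Let $X=Y$ be the unit ball of a Hilbert space, let $T$ be a bounded self-adjoint operator, and set $F(x,y)=-\langle Tx,y\rangle$ and $G(x,y)=\langle x,y\rangle$. Then
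\[
\gap_\alpha(x,y)=\|(\alpha-T)x\|+\|(\alpha-T)y\|.
\]
On the non-separable space $\ell^2([0,1])$, with $Te_t=te_t$, the pairs $(e_\alpha,\pm e_\alpha)$ are saddle points for every $\alpha\in[0,1]$, and there $G=\pm1$. On $L^2(0,1)$, with $(Tx)(t)=tx(t)$, the only saddle point is $(0,0)$. However, normalized indicators $x_i$ of intervals shrinking to $\alpha\in[0,1]$ give saddle sequences $(x_i,\pm x_i)$ along which $G=\pm1$.
\end{remark}

The link between $G$ and the slope of $\val$ is classical. Mills \cite{Mills} computed the one-sided derivatives of the value of a matrix game from the restriction of $G$ to the saddle points. Milgrom and Segal \cite{MS} proved an envelope theorem which identifies $G$ with $\val'$ almost everywhere along any selection of saddle points, assuming among other things second countability and continuity for both players. Theorem~\ref{thm:points} is a close relative of their result, with a countable exceptional set. The Principle has also been transferred to multi-objective scalarizations \cite{KS}, where a single functional is still minimized.

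We now pass to sequences. In analogy with \cite{FKS}, let $G_\alpha^+$ be the supremum of $\limsup_iG(x_i,y_i)$ and let $G_\alpha^-$ be the infimum of $\liminf_iG(x_i,y_i)$, both taken over the saddle sequences of $H_\alpha$.

\begin{defn}
Let $G$ be bounded. A parameter $\alpha$ is \emph{exceptional} if $H_\alpha$ has a saddle sequence and $G^+_\alpha>G^-_\alpha$. It is \emph{$\delta$-exceptional} if in addition $G_\alpha^+-G_\alpha^-\geq\delta$. We call $G$ \emph{precompact} if $\{G(x,\cdot):x\in X\}$ is totally bounded in the supremum norm.
\end{defn}

Precompactness is Wald's condition from the theory of infinite games \cite{Wald}. We also recall Grothendieck's \emph{double limit condition} \cite{Gro}: $\lim_i\lim_jG(x_i,y_j)=\lim_j\lim_iG(x_i,y_j)$ whenever both sides exist. It holds for bounded, separately continuous functions on a product of compact spaces.

\begin{theorem}[Invariance for saddle sequences]\label{thm:sequences}
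Let $G$ be bounded.
\begin{enumerate}
\item If $G$ is precompact, then for every $F$ at most countably many parameters are exceptional.
\item Assume that $G$ satisfies the double limit condition, or that $G$ is a bilinear form on the closed unit balls $X,Y$ of two normed spaces. If $G$ is not precompact, then there is a bounded $F$ for which every $\alpha\in[0,1]$ is exceptional.
\end{enumerate}
\end{theorem}

In particular, a coupling $G(x,y)=\langle Tx,y\rangle$ on unit balls satisfies the Principle for every $F$ if and only if the operator $T$ is compact.

The main question of this paper is how many exceptions can occur when the Principle does hold. For minimization with $|G|\leq1$, the intervals $[G^-_\alpha,G^+_\alpha]\subset[-1,1]$ have disjoint interiors by \cite[Lemma~3.1]{FKS}. Hence at most $2/\delta$ parameters are $\delta$-exceptional. For instance, the value of a parametric linear program may have exponentially many corners \cite{Murty}, but very few of them can be sharp.

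Consider instead a \emph{matrix game}. Here $X=Y=\Delta_d$ is the simplex of probability vectors in $\R^d$, the functions $F,G$ are bilinear, and we identify them with $d\times d$ matrices. Saddle points always exist, and by compactness $G^+_\alpha-G^-_\alpha$ is the oscillation of $G$ over them. Let $N_\delta(d)$ be the largest number of $\delta$-exceptional parameters of a $d\times d$ matrix game with $|G_{ij}|\leq1$.

\begin{theorem}[Number of exceptions in matrix games]\label{thm:matrix}
For every $\delta\in(0,2)$ there is $c_\delta>0$ such that, for all sufficiently large $d$,
\begin{equation}\label{eq:main}
\exp\left(c_\delta\frac{(\log d)^2}{(\log\log d)^4}\right)\leq N_\delta(d)\leq\exp\left(\frac{C}{\delta^2}(\log d)^2\right),
\end{equation}
where $C$ is an absolute constant. The upper bound remains true if $F$ is an arbitrary real function on $\Delta_d\times\Delta_d$. The lower bound remains true if we count only the parameters $\alpha>0$ at which
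\begin{equation}\label{eq:peak}
\val(\alpha)=0\qquad\text{and}\qquad\val(\beta)\leq-\frac\delta2|\beta-\alpha|\quad\text{for all $\beta$ near $\alpha$}.
\end{equation}
\end{theorem}

\begin{remark}
Since $\val$ is $1$-Lipschitz, the peaks in \eqref{eq:peak} are almost as sharp as possible when $\delta$ is close to $2$. Even for such peaks, no bound polynomial in $d$ can replace $2/\delta$. The exponent $2$ in \eqref{eq:main} is optimal, but we do not determine the correct power of $\log\log d$. The size of $F$ plays no role: multiplying $F$ by a positive constant rescales the parameters and preserves all slopes.
\end{remark}

\begin{remark}
We are not aware of earlier estimates of $N_\delta(d)$, but the proof borrows several known ideas. The upper bound uses the sparse strategies of Alth\"ofer \cite{Alt} and of Lipton and Young \cite{LY}. For the lower bound, mixed strategies are the random messages of the row-and-column test for equality of strings \cite{Amb,BK}. A related square-root saving underlies the quasi-polynomial hardness results of \cite{AIM}. Comparing strings through tests on their prefixes is a standard device (see \cite{Nis}), and so is decoding a polynomial along lines (see \cite{Yek}). We certify optimality by non-negative factorizations in the spirit of Yannakakis \cite{Yan}, built from local functions as in the Sherali--Adams hierarchy \cite{SA}. The work lies in combining these ideas so that all the intended strategies are exactly optimal in one small pencil $F+\alpha G$.
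\end{remark}

In Section~\ref{sec:points} we establish the two-player form of the Monotonicity Lemma and deduce Theorem~\ref{thm:points}. Theorem~\ref{thm:sequences} is proved in Section~\ref{sec:sequences}, and Theorem~\ref{thm:matrix} in Section~\ref{sec:matrix}. Section~\ref{sec:consequences} treats the corners of the value function and Tikhonov regularization.

\section{Derivation of Theorem~\ref{thm:points}}\label{sec:points}

The next lemma replaces \cite[Lemma~3.1]{FKS}. It controls $G$ only at pairs whose two strategies come from different parameters.

\begin{lemma}[Crossed Monotonicity Lemma]\label{lem:crossed}
Let $\alpha<\beta$, and assume that both $H_\alpha$ and $H_\beta$ have saddle sequences. If $\gap_\alpha(x,y)\leq\e$ and $\gap_\beta(x',y')\leq\e'$, then
\begin{equation}\label{eq:crossed}
G(x',y)-\frac{\e+\e'}{\beta-\alpha}\leq\frac{\val(\beta)-\val(\alpha)}{\beta-\alpha}\leq G(x,y')+\frac{\e+\e'}{\beta-\alpha}.
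\end{equation}
\end{lemma}

\begin{proof}
The value $\val(\alpha)$ lies between $\inf H_\alpha(\cdot,y)$ and $\sup H_\alpha(x,\cdot)$. Hence $H_\alpha(x,\cdot)\leq\val(\alpha)+\e$ and $H_\alpha(\cdot,y)\geq\val(\alpha)-\e$, and likewise for $\beta$. It remains to evaluate $H_\beta-H_\alpha=(\beta-\alpha)G$ at $(x',y)$ and at $(x,y')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
For each $\alpha$ at which the conclusion fails, we choose saddle points $(x_\alpha^\pm,y_\alpha^\pm)$ and a rational number $r$ with $G(x_\alpha^-,y_\alpha^-)<r<G(x_\alpha^+,y_\alpha^+)$. We then choose sets $O^\pm\ni x_\alpha^\pm$ from the countable base such that $G(\cdot,y_\alpha^-)<r$ on $O^-$ and $G(\cdot,y_\alpha^+)>r$ on $O^+$. If two parameters $\alpha<\beta$ had the same triple $(r,O^-,O^+)$, then \eqref{eq:crossed} would give
\[
r<G(x_\beta^+,y_\alpha^+)\leq G(x_\alpha^-,y_\beta^-)<r.
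\]
So distinct parameters have distinct triples, and there are countably many triples.
\end{proof}

\section{Derivation of Theorem~\ref{thm:sequences}}\label{sec:sequences}

We first make the previous argument quantitative.

\begin{lemma}\label{lem:count}
Let $G$ be bounded. Suppose that $X$ and $Y$ are partitioned into $m$ and $n$ sets, and that the oscillation of $G$ is at most $\e$ on each of the $mn$ product cells. If $\delta>2\e$, then for every $F$ at most $(mn)^2$ parameters are $\delta$-exceptional.
\end{lemma}

\begin{proof}
Let $\alpha$ be $\delta$-exceptional. Passing to subsequences, we find two saddle sequences, each contained in a single cell, along which $G$ has limits that differ by more than $2\e$. The two cells $R^+,R^-$ can therefore be labelled so that $\inf_{R^+}G>\sup_{R^-}G$.

Suppose that $\alpha<\beta$ have the same pair $(R^+,R^-)$. We apply the left inequality in \eqref{eq:crossed} to their sequences in $R^+$, and the right one to their sequences in $R^-$. Cells are products, so the crossed pairs stay in the same cell. In the limit we get $\inf_{R^+}G\leq\sup_{R^-}G$, a contradiction.
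\end{proof}

For the converse, we locate inside $G$ an asymptotic copy of a diagonal matrix.

\begin{lemma}\label{lem:diagonal}
Under the hypotheses of Theorem~\ref{thm:sequences}(2), there are $\ell\in\R$ and sequences $(x_i)\subset X$, $(y_i)\subset Y$ such that
\begin{equation}\label{eq:diagonal}
\lim_{\substack{i,j\to\infty\\ i\neq j}}G(x_i,y_j)=\ell\qquad\text{and}\qquad\liminf_{i\to\infty}|G(x_i,y_i)-\ell|>0.
\end{equation}
\end{lemma}

\begin{proof}
As $G$ is not precompact, there are $\rho>0$, a sequence $(x_i)$ and a countable set $Y_0\subset Y$ with $\sup_{Y_0}|G(x_i,\cdot)-G(x_j,\cdot)|>2\rho$ for $i\neq j$. Along a subsequence, $G(x_i,\cdot)$ converges pointwise on $Y_0$ to a function $\varphi$. For every $i$, with at most one exception, there is $y_i\in Y_0$ with $|G(x_i,y_i)-\varphi(y_i)|>\rho$.

Passing to a subsequence of the pairs $(x_i,y_i)$, we may assume that $\psi(x_i)\coloneqq\lim_jG(x_i,y_j)$ exists for every $i$, that $\varphi(y_i)\to\ell$, and that $\psi(x_i)\to\ell'$. One more extraction gives
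\[
|G(x_j,y_i)-\varphi(y_i)|\leq1/j\quad\text{and}\quad|G(x_i,y_j)-\psi(x_i)|\leq1/j\qquad\text{for }i<j.
\]
Thus, as $i,j\to\infty$, the numbers $G(x_i,y_j)$ tend to $\ell$ for $i>j$ and to $\ell'$ for $i<j$. Moreover, $\liminf_i|G(x_i,y_i)-\ell|\geq\rho$.

Under the double limit condition $\ell=\ell'$, and we are done. In the bilinear case we use the points $\frac12(x_{2i}-x_{2i+1})\in X$ and $y_{2i}\in Y$ instead. For them, the off-diagonal values tend to $0$, while the moduli of the diagonal values have lower limit at least $\rho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sequences}]
(1) Given $\e>0$, we partition $X$ according to a finite $\e$-net $G(x_1,\cdot),\dots,G(x_m,\cdot)$. We then partition $Y$ into finitely many sets on which each of these $m$ bounded functions oscillates by at most $\e$. On each product cell $G$ oscillates by at most $3\e$. By Lemma~\ref{lem:count}, only finitely many parameters are $\delta$-exceptional for any given $\delta>0$.

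(2) Subtracting a constant from $G$ does not change any gap, so we may assume that \eqref{eq:diagonal} holds with $\ell=0$. Let $M\coloneqq\sup|G|$, let $(r_i)$ be dense in $[0,1]$, and set
\[
\e_k\coloneqq\sup\{|G(x_i,y_j)|:i\neq j,\ i,j\geq k\},
\]
so that $\e_k\to0$. With the convention $\inf\emptyset=+\infty$, we define
\[
F(x,y)\coloneqq\min\Big\{M,\ \inf_{i\,:\,x_i=x}\big(\e_i-r_iG(x,y)\big)\Big\}\in[-M,M].
\]
Clearly $H_{r_i}(x_i,\cdot)\leq\e_i$. We also have $H_{r_j}(\cdot,y_j)\geq-\e_j$, because $M+r_jG\geq0$ and $\e_i+(r_j-r_i)G(x_i,y_j)\geq-\e_j$ for all $i$. Therefore
\[
\gap_\alpha(x_i,y_j)\leq\e_i+\e_j+M|\alpha-r_i|+M|\alpha-r_j|.
\]
Given $\alpha\in[0,1]$, we take $i_1<i_2<\dots$ with $r_{i_k}\to\alpha$. Then $(x_{i_k},y_{i_k})$ and $(x_{i_k},y_{i_{k+1}})$ are saddle sequences. By \eqref{eq:diagonal}, $G$ tends to $0$ along the second one but not along the first.
\end{proof}

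\begin{remark}
Part (2) is false without an additional hypothesis. Let $X=Y=\NN$, and let $G$ be the indicator of $\{x\leq y\}$, which is not precompact. Fix any $F$. At most one parameter has a saddle sequence with both components tending to infinity. Indeed, for two such parameters, suitable subsequences would force the middle term of \eqref{eq:crossed} to be both $\geq1$ and $\leq0$. Every other saddle sequence has a subsequence in one of the rectangles $\{i\}\times[i,\infty)$ or $(j,\infty)\times\{j\}$, on which $G$ is constant. As in Lemma~\ref{lem:count}, each pair of these rectangles accounts for at most one exceptional parameter. So the exceptional set is countable.
\end{remark}

\section{Derivation of Theorem~\ref{thm:matrix}}\label{sec:matrix}

We begin with the upper bound.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:matrix}]
Let $\e\coloneqq\delta/9$, and let $k$ be the least integer larger than $2\e^{-2}\log(2d)$. Given $x\in\Delta_d$, let $\hat x$ be the empirical distribution of $k$ independent samples from $x$. By Hoeffding's inequality and a union bound over the columns, the probability that $\|G^\top(x-\hat x)\|_\infty>\e$ is at most $2d\exp(-k\e^2/2)<1$.

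There are at most $d^k$ empirical distributions. Hence $X$ splits into at most $d^k$ sets, within each of which $\|G^\top(x-x')\|_\infty\leq2\e$. We split $Y$ in the same way. On each product cell $G$ oscillates by at most $4\e<\delta/2$, and Lemma~\ref{lem:count} gives the bound $d^{4k}$ for every $F$.
\end{proof}

The following fact, which is contained in \cite{Mills}, reduces the lower bound to the construction of peaks.

\begin{lemma}\label{lem:slopes}
In a matrix game, every limit of difference quotients of $\val$ at $\alpha$ is the value of $G$ at a saddle point of $H_\alpha$. In particular, if $\alpha>0$ satisfies \eqref{eq:peak}, then it is $\delta$-exceptional.
\end{lemma}

\begin{proof}
Let $\beta_i\to\alpha$ with $\beta_i\neq\alpha$. Along a subsequence, saddle points $(x_i,y_i)$ of $H_{\beta_i}$ converge to a saddle point $(x,y)$ of $H_\alpha$. By \eqref{eq:crossed}, the difference quotient lies between $G(x_i,y)$ and $G(x,y_i)$, and both tend to $G(x,y)$. Under \eqref{eq:peak}, the nearby left quotients are at least $\delta/2$ and the right ones are at most $-\delta/2$.
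\end{proof}

Let us describe the plan. The peaks $\alpha_w$ will be indexed by binary strings $w$ of length $L$. Since $\val$ vanishes at all of them, \eqref{eq:crossed} requires that optimal strategies $x_u$ and $y_w$ satisfy $(\alpha_w-\alpha_u)G(x_u,y_w)\geq0$. At the same time, $G(x_u,y_u)$ must be close to $1$ or to $-1$, depending on the choice of $x_u$. We obtain the large diagonal values from an equality test, and we absorb its errors with a small multiple of a comparison test. Messages of about $\sqrt L$ bits suffice for both tests, which explains the relation $L\approx(\log d)^2$.

The remaining difficulty is to make these strategies optimal against \emph{all} replies, using far fewer than $2^L$ rows and columns. The next lemma isolates what is needed.

\subsection{From certificates to matrix games}

\begin{lemma}[Realization Lemma]\label{lem:realization}
Let $W$ be a finite set. For $w\in W$, let $\alpha_w\geq1$ and $b_w\in\Delta_n$. Let $B\in[-1,1]^{n\times n}$, let $\C$ be the convex cone generated by functions $\varphi_1,\dots,\varphi_n\colon W\to[0,+\infty)$, and let $c,\tau,\theta\in(0,1)$. Assume that for every $u\in W$ and $\sigma\in\{-1,1\}$ there is $a\in\Delta_n$ such that the function
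\begin{equation}\label{eq:certificate}
w\mapsto(\alpha_w-\alpha_u-\sigma t)\,a^\top Bb_w-ct
\end{equation}
belongs to $\C$ for $t=0$ and for $t=\tau$. Then, for every $d\geq9n$, there is a $d\times d$ matrix game with $|G_{ij}|\leq1$ such that, for every $u\in W$,
\[
\val(\alpha_u)=0\qquad\text{and}\qquad\val(\beta)\leq-\frac{1-\theta}{1+\theta}\,c\,|\beta-\alpha_u|\quad\text{if }|\beta-\alpha_u|\leq\tau.
\]
\end{lemma}

\begin{proof}
The game has $m\coloneqq3n+1$ columns. We write $\varphi=(\varphi_1,\dots,\varphi_n)$ and set
\[
y_w\coloneqq\Big((1-\theta)b_w,\ \lambda\alpha_wb_w,\ \lambda\varphi(w),\ \theta-\lambda\alpha_w-\lambda\sum_j\varphi_j(w)\Big).
\]
Here $\lambda>0$ is so small that the last entry is always non-negative, and hence $y_w\in\Delta_m$. Let $V\subset\R^m$ be the space of vectors orthogonal to every $y_w$. Let $v_1,\dots,v_m$ be vectors, possibly zero, that span $V$.

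The rows are of two kinds. For each row $B_i$ of $B$ there is a \emph{main row}
\[
G_i\coloneqq(B_i,0,0,0),\qquad F_i\coloneqq\big(0,-(1-\theta)\lambda^{-1}B_i,0,0\big),
\]
which satisfies
\begin{equation}\label{eq:mainrow}
(F_i+\beta G_i)\cdot y_w=(1-\theta)(\beta-\alpha_w)\,B_i\cdot b_w.
\end{equation}
There are also $2m$ \emph{auxiliary rows}, in which $G$ vanishes and $F$ equals $\pm Kv_j$. The constant $K$ is chosen below. This makes $7n+2\leq9n$ rows. By repeating rows and columns we reach the size $d\times d$ without changing the value.

An equal mixture of the rows $\pm Kv_1$ shows that $\val\leq0$. At the parameter $\alpha_u$, the strategy $y_u$ has payoff zero against every row. Hence $\val(\alpha_u)=0$.

Now fix $u$, $\sigma$ and the corresponding $a$, and set
\[
h(t)\coloneqq\sum_ia_i\big(F_i+(\alpha_u+\sigma t)G_i\big)\in\R^m.
\]
Every function in $\C$ has the form $w\mapsto p\cdot y_w$ with $p\in[0,+\infty)^m$. Let $p(t)$ represent \eqref{eq:certificate} in this way for $t\in\{0,\tau\}$, and extend $p(t)$ affinely to $[0,\tau]$. Since \eqref{eq:certificate} is affine in $t$, the vector $p(t)\geq0$ represents it on the whole interval. Writing $\mathbf 1=(1,\dots,1)$, we deduce from \eqref{eq:mainrow} that
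\[
v(t)\coloneqq-h(t)-(1-\theta)\big(ct\mathbf 1+p(t)\big)\in V.
\]

As $u$, $\sigma$ and $t\in[0,\tau]$ vary, the vectors $v(t)$ stay in a bounded subset of $V$ that does not depend on $K$. We choose $K$ so large that each of them is a non-negative combination of the vectors $\pm Kv_j$ with total weight $\mu\leq\theta$. We give these weights to the auxiliary rows, give the weights $a$ to the main rows, and divide by $1+\mu$. At the parameter $\alpha_u+\sigma t$, the resulting mixed strategy has the payoff vector
\[
\frac{h(t)+v(t)}{1+\mu}\leq-\frac{1-\theta}{1+\theta}\,ct\,\mathbf 1.
\]
This is the required bound on $\val(\alpha_u+\sigma t)$.
\end{proof}

\subsection{Local certificates for equality and comparison}

Let $q\geq20$ be a prime, and set $L\coloneqq\lfloor q/4\rfloor^2$. We take $S\subset\Fq$ with $\lfloor q/4\rfloor$ elements and list the points of $S\times S$ as $z_1,\dots,z_L$. We put
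\[
W\coloneqq\{0,1\}^L,\qquad\alpha_w\coloneqq1+\sum_{k=1}^L3^{-k}w_k.
\]
The $2^L$ numbers $\alpha_w$ are distinct. For $w\in W$ and $0\leq k\leq L$, let $P_{w,k}$ be the unique polynomial in two variables over $\Fq$, of degree less than $|S|$ in each variable, such that
\[
P_{w,k}(z_l)=w_l\quad\text{for }l\leq k,\qquad P_{w,k}(z_l)=0\quad\text{for }l>k.
\]
Its total degree is at most $q/2-2$.

A \emph{query} is a pair $(k,z)\in\{0,\dots,L\}\times\Fq^2$, and its \emph{answer} at $w$ is $P_{w,k}(z)$. Each digit $w_l$ is determined by one answer. For $r\geq1$, let $\C_r$ be the convex cone generated by the non-negative real functions on $W$ that are determined by the answers to at most $r$ queries. Then $\C_r\cdot\C_{r'}\subset\C_{r+r'}$. The cone $\C_r$ is generated by the indicators of the events that $r$ given queries have $r$ given answers. So it has at most
\begin{equation}\label{eq:generators}
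\big((L+1)q^3\big)^r
\end{equation}
generators.

We fix an integer $s\geq1$, set $\eta\coloneqq2^{-s}$, and write $f\succeq g$ if $f-g\in\C_{q+s}$. This relation is transitive, and it is preserved by sums and by multiplication with non-negative constants. We also fix $u\in W$, and we consider the following real functions of $w$:
\[
\xi_k\coloneqq w_k-u_k,\qquad A_k\coloneqq q^{-2}\,\#\{z\in\Fq^2:P_{w,k}(z)=P_{u,k}(z)\},\qquad E_k\coloneqq A_k^s.
\]
The function $E_k$ tests whether the first $k$ digits of $u$ and $w$ agree. We need its error bounds to hold in the sense of $\succeq$, which is stronger than pointwise.

\begin{lemma}\label{lem:equality}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\psi\geq0$ depends on at most two digits of $w$, then $\psi\succeq\psi E_k\succeq0$ for every $k$.
\item[(b)] If $1\leq l\leq k\leq L$, then $\eta|\xi_l|\succeq|\xi_l|E_k$.
\item[(c)] If $1\leq l\leq L$, then $\sum_{k=1}^l|\xi_k|E_{k-1}\succeq1-E_l\succeq(1-\eta)|\xi_l|$.
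\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $A_k$ and $1-A_k$ belong to $\C_1$. Hence $E_k$ and $1-E_k=(1-A_k)\sum_{j=0}^{s-1}A_k^j$ belong to $\C_s$. Their products with $\psi$ belong to $\C_{s+2}\subset\C_{q+s}$.

(b) For each of the $q+1$ lines $\ell$ through $z_l$, let $n_\ell$ be the number of zeros of $P_{w,k}-P_{u,k}$ on $\ell$. If $\xi_l\neq0$, this polynomial does not vanish at $z_l$. In that case $n_\ell\leq q/2-2$ for each $\ell$, and $q^2A_k=\sum_\ell n_\ell$. Therefore
\[
|\xi_l|\Big(\frac12-A_k\Big)=\frac1{q^2}\sum_\ell|\xi_l|\Big(\frac{q^2}{2(q+1)}-n_\ell\Big),
\]
and every summand is non-negative. The summand for $\ell$ is determined by the answers to the $q$ queries $(k,z)$ with $z\in\ell$, since one of these answers is $w_l$. So the left-hand side belongs to $\C_q$. Multiplying it by $\sum_{j=0}^{s-1}2^{-j}A_k^{s-1-j}\in\C_s$, we obtain $|\xi_l|(\eta-E_k)\in\C_{q+s}$.

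(c) If $\xi_k=0$, then $P_{w,k}-P_{u,k}=P_{w,k-1}-P_{u,k-1}$, and hence $E_k=E_{k-1}$. Since $E_0=1$, part (a) gives
\[
\sum_{k=1}^l|\xi_k|E_{k-1}\succeq\sum_{k=1}^l|\xi_k|(E_{k-1}-E_k)=1-E_l.
\]
By (a) with $\psi=1-|\xi_l|$, and then by (b), we have $1-E_l\succeq|\xi_l|(1-E_l)\succeq(1-\eta)|\xi_l|$.
\end{proof}

We now introduce the comparison test and a weighted distance from $u$:
\[
\Omega\coloneqq\sum_{k=1}^L\xi_kE_{k-1},\qquad\Lambda\coloneqq\sum_{k=1}^L3^{-k}|\xi_k|.
\]
Up to small errors, $\Omega$ equals the first non-zero $\xi_k$, which is the sign of $\alpha_w-\alpha_u$.

\begin{lemma}\label{lem:comparison}
If $\eta\leq1/(16L)$, then
\begin{gather}
(\alpha_w-\alpha_u)\,\Omega\succeq\tfrac14\Lambda,\label{eq:comp1}\\
\pm(\alpha_w-\alpha_u)E_L\succeq-\eta\Lambda,\label{eq:comp2}\\
3^L\Lambda\succeq1-E_L,\qquad3^L\Lambda\succeq\pm\Omega.\label{eq:comp3}
\end{gather}
\end{lemma}

\begin{proof}
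We expand $(\alpha_w-\alpha_u)\Omega=\sum_{k,l}3^{-l}\xi_k\xi_lE_{k-1}$. For $l=k$ we have $\xi_k\xi_l=|\xi_k|$. For the other terms, parts (a) and (b) of Lemma~\ref{lem:equality} give
\[
\xi_k\xi_lE_{k-1}\succeq-|\xi_k|E_{k-1}\quad(l>k),\qquad
\xi_k\xi_lE_{k-1}\succeq-|\xi_l|E_{k-1}\succeq-\eta|\xi_l|\quad(l<k).
\]
Let $\Lambda'\coloneqq\sum_k3^{-k}|\xi_k|E_{k-1}$. As $\sum_{l>k}3^{-l}\leq3^{-k}/2$, it follows that
\[
(\alpha_w-\alpha_u)\,\Omega\succeq\tfrac12\Lambda'-L\eta\Lambda.
\]
Next, we multiply Lemma~\ref{lem:equality}(c) by $3^{-l}$ and sum over $l$. Since $\sum_{l\geq k}3^{-l}\leq\frac32\,3^{-k}$, we get $\frac32\Lambda'\succeq(1-\eta)\Lambda$. Now \eqref{eq:comp1} follows from $(1-\eta)/3-L\eta\geq1/4$.

For \eqref{eq:comp2}, we sum the relations $\pm\xi_lE_L\succeq-|\xi_l|E_L\succeq-\eta|\xi_l|$ with weights $3^{-l}$. Finally,
\[
3^L\Lambda\succeq\sum_k|\xi_k|\succeq\sum_k|\xi_k|E_{k-1}.
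\]
The last sum is $\succeq1-E_L$ by part (c) of Lemma~\ref{lem:equality}, and it is $\succeq\pm\Omega$ by part (a).
\end{proof}

\subsection{The construction}

It remains to produce both tests with one matrix whose entries lie in $[-1,1]$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:matrix}]
We fix $\theta\in(0,1)$ with $(1-\theta)^3/(1+\theta)\geq\delta/2$. With $q$ and $L$ as above, we set
\[
c\coloneqq(1-\theta)^2,\qquad\kappa\coloneqq\theta^2/L^2,\qquad\tau\coloneqq3^{-L}\kappa/16.
\]
Let $s$ be the least integer with $\eta=2^{-s}\leq\kappa/16$. Then Lemma~\ref{lem:comparison} applies.

\emph{Step 1: the matrix $B$.} A \emph{message} is a tuple $\big(k,e,(\zeta_j,R_j)_{j=1}^s\big)$, where $k\in\{0,\dots,L\}$, $e\in\{0,1\}$, $\zeta_j\in\Fq$, and $R_j$ is a function from $\Fq$ to $\Fq$. The rows and columns of $B$ are indexed by messages, and we use primes for the column. The entry is zero unless
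\begin{equation}\label{eq:consistent}
k=k'\qquad\text{and}\qquad R_j(\zeta_j')=R_j'(\zeta_j)\quad\text{for }j=1,\dots,s.
\end{equation}
When \eqref{eq:consistent} holds, the entry is $e'-e$ if $k<L$, and it is $1-2e$ if $k=L$.

\emph{Step 2: the strategies.} Given $u\in W$ and $\sigma\in\{-1,1\}$, let $a$ be the law of the following random message. The index $k$ equals $L$ with probability $1-\theta$, and it equals each smaller value with probability $\theta/L$. Independently, $\zeta_1,\dots,\zeta_s$ are uniform and independent in $\Fq$. We put $R_j=P_{u,k}(\zeta_j,\cdot)$. Finally, $e=u_{k+1}$ if $k<L$, and $e=(1+\sigma)/2$ if $k=L$.

Given $w\in W$, let $b_w$ be the law of the message in which $k'$ and the $\zeta_j'$ are drawn in the same way, and $R_j'=P_{w,k'}(\cdot,\zeta_j')$. Here $e'=w_{k'+1}$ if $k'<L$, and $e'=0$ otherwise.

Draw the two messages independently. Given a common value $k=k'$, condition \eqref{eq:consistent} says that $P_{u,k}$ and $P_{w,k}$ agree at the $s$ independent uniform points $(\zeta_j,\zeta_j')$. This has probability $E_k$. Hence
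\begin{equation}\label{eq:payoff}
a^\top Bb_w=-\sigma cE_L+\kappa\Omega.
\end{equation}

\emph{Step 3: the certificate.} Let $0\leq t\leq\tau$. By \eqref{eq:payoff}, the function \eqref{eq:certificate} equals
\[
\kappa(\alpha_w-\alpha_u)\Omega-\sigma c(\alpha_w-\alpha_u)E_L-t\big(c(1-E_L)+\sigma\kappa\Omega\big).
\]
By \eqref{eq:comp1}--\eqref{eq:comp3}, it is
\[
\succeq\Big(\frac\kappa4-c\eta-t(c+\kappa)3^L\Big)\Lambda\succeq\Big(\frac\kappa4-\frac\kappa{16}-\frac\kappa8\Big)\Lambda\succeq0.
\]
So it belongs to $\C\coloneqq\C_{q+s}$, a cone that does not depend on $u$ or $\sigma$.

\emph{Step 4: the size.} There are $2(L+1)q^{s(q+1)}$ messages, and by \eqref{eq:generators} the cone $\C$ has at most $((L+1)q^3)^{q+s}$ generators. Let $n$ be the larger of these numbers. After padding with zeros, the hypotheses of Lemma~\ref{lem:realization} hold. Since $L\leq q^2$ and $s=O_\delta(\log q)$, there is $C_\delta\geq1$ such that
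\[
9n\leq\exp\big(C_\delta\,q(\log q)^2\big).
\]

For large $d$, let $Q\coloneqq\log d/\big(C_\delta(\log\log d)^2\big)$. By Bertrand's postulate there is a prime $q\in[Q/2,Q]$. Then $q\geq20$ and $\log q\leq\log\log d$, so $9n\leq d$. By the choice of $\theta$, Lemma~\ref{lem:realization} provides a $d\times d$ matrix game in which all $2^L$ parameters $\alpha_u$ satisfy \eqref{eq:peak}. They are $\delta$-exceptional by Lemma~\ref{lem:slopes}. Since $L\geq q^2/25\geq Q^2/100$, the lower bound in \eqref{eq:main} follows.
\end{proof}

\section{Consequences and applications}\label{sec:consequences}

We close by examining what becomes of two applications in \cite{FKS} when a second player is present.

\subsection{Corners of the value function}

For minimization, in the interior of the set where $\val$ is finite, the Principle holds at $\alpha$ exactly when $\val$ is differentiable there \cite[Section~6.1]{FKS}. For matrix games only one implication remains. By Lemma~\ref{lem:slopes}, if the one-sided derivatives of $\val$ at $\alpha>0$ differ by at least $\delta$, then $\alpha$ is $\delta$-exceptional. The converse is false: for $G(x,y)=x_1y_2-x_2y_1$ and $F=-G$, the value vanishes identically, while $\alpha=1$ is $2$-exceptional.

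Nevertheless, the parameters in \eqref{eq:peak} are corners. So, for fixed $\delta\in(0,2)$ and $|G_{ij}|\leq1$, the largest number of points at which the slope of $\val$ jumps by at least $\delta$ also satisfies both bounds in \eqref{eq:main}.

\subsection{Tikhonov regularization and strong convergence}

The examples above all couple the two players through $G$. When each player is regularized separately, monotonicity returns and no boundedness is needed.

\begin{proposition}\label{prop:tikhonov}
Let $G(x,y)=g(x)-h(y)$, where $g\colon X\to\R$ and $h\colon Y\to\R$, and let $F$ be arbitrary. For all but countably many $\alpha$, there are $g_\alpha,h_\alpha\in\R$ such that $g(x_i)\to g_\alpha$ and $h(y_i)\to h_\alpha$ along every saddle sequence of $H_\alpha$.
\end{proposition}

\begin{proof}
Let $I$ be the set of parameters that have a saddle sequence. We put $K(x,y)\coloneqq g(x)+h(y)$, and we define $K_\alpha^\pm$ in the same way as $G^\pm_\alpha$. For $\alpha<\beta$ in $I$, inequality \eqref{eq:crossed} gives
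\[
K(x',y')\leq K(x,y)+2\,\frac{\e+\e'}{\beta-\alpha}.
\]
Keeping one pair fixed, we see that $K_\beta^+<+\infty$ and $K_\alpha^->-\infty$. Letting both pairs run along saddle sequences, we get $K_\beta^+\leq K_\alpha^-$. Thus, after we discard the least and greatest elements of $I$, if any, the intervals $[K_\alpha^-,K_\alpha^+]$ are bounded and have disjoint interiors. All but countably many of them reduce to a point $K_\alpha$.

For such an $\alpha$, let $(x_i,y_i)$ and $(x_j',y_j')$ be saddle sequences. Since $\gap_\alpha(x_i,y_j')\leq\gap_\alpha(x_i,y_i)+\gap_\alpha(x_j',y_j')$, we have $g(x_i)+h(y_j')\to K_\alpha$ as $i,j\to\infty$. Hence $g(x_i)$ and $h(y_j')$ are Cauchy sequences whose limits add up to $K_\alpha$. The two saddle sequences were arbitrary, so these limits do not depend on them.
\end{proof}

Suppose that $X,Y$ are Banach spaces and that $g,h$ are weak-to-strong functionals in the sense of \cite{FKS}, meaning that weak convergence and convergence of the values together imply strong convergence. Squared norms of uniformly convex spaces are examples. We may apply Proposition~\ref{prop:tikhonov} both to a given saddle sequence and to a constant one. It follows that, for all but countably many $\alpha$, every saddle sequence that converges weakly to a saddle point converges strongly. This extends \cite[Corollary~1.3]{FKS} to games with real-valued $F$.

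\end{document}
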